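# A short proof of almost sure rates for estimating the covariance of the limit empirical process under negative association

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{X_n,\ n\ge1\}$ be strictly stationary and negatively associated, with a continuous marginal distribution function. We show that the histogram estimators of the distribution functions of $(X_1,X_{k+1})$ converge almost surely at the rate $\sqrt{\log n/n}$, uniformly in both arguments and in all lags $k\le n/2$. Summing this bound gives a short proof of a theorem of Jabbari and Azarnoosh. It states that, for a bounded marginal density and any $0<\gamma<1/2$, a suitably truncated estimator of the covariance function of the limit empirical process has uniform error $O(n^{-\gamma})$ almost surely, provided the covariances decay at a polynomial rate that is fast enough in terms of $\gamma$ and the truncation. The proof uses no Rosenthal inequality, and it repairs a gap in the original argument.

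*Key words and phrases:* Empirical process, exponential inequality, histogram estimator, negative association.

## 1 Introduction, definitions and assumption

Let $\{X_n,\ n\ge1\}$ be a strictly stationary sequence with continuous marginal distribution function $F$, and let $\hat F$ be the empirical distribution function of $X_1,\dots,X_n$. For $k\ge0$ put
$$F_k(r,s)=\Pr(X_1\le r,\ X_{k+1}\le s),\qquad \varphi_k(r,s)=F_k(r,s)-F(r)F(s).$$
Under suitable weak dependence conditions, the empirical process $\sqrt n(\hat F-F)$ has a Gaussian limit with covariance function
$$\Gamma(r,s)=\varphi_0(r,s)+\sum_{k=1}^{\infty}\big(\varphi_k(r,s)+\varphi_k(s,r)\big).\tag{1}$$
Inference based on this limit requires an estimate of $\Gamma$. Henriques and Oliveira [4, 5] studied the estimation of $F_k$ and $\Gamma$ for positively associated sequences, and Jabbari and Azarnoosh [7] treated negatively associated ones.

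A sequence is *negatively associated* (NA) if
$$\operatorname{Cov}\big(f(X_i,\ i\in A),\ g(X_j,\ j\in B)\big)\le0$$
for all disjoint finite sets $A,B$ and all coordinatewise nondecreasing $f,g$ for which the covariance exists. Changing both signs gives the same inequality for two nonincreasing functions. The notion is due to Alam and Saxena [1] and Joag-Dev and Proschan [10]. See Dubhashi and Ranjan [2] for Chernoff–Hoeffding bounds for NA sums, and Duppala et al. [3] for one-sided bounds for supermodular or submodular functions of overlapping sets of negatively dependent variables. The estimation of $F_k$ under NA is also the subject of Jabbari, Azarnoosh and Fakoor [8], whose text we have not been able to consult.

The estimators considered in [7] are
$$\hat F_k(r,s)=\frac1{n-k}\sum_{i=1}^{n-k}\mathbf 1\{X_i\le r,\ X_{i+k}\le s\},\qquad \hat\varphi_k(r,s)=\hat F_k(r,s)-\hat F(r)\hat F(s),$$
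and, for an integer truncation point $a_n$,
$$\hat\Gamma(r,s)=\hat\varphi_0(r,s)+\sum_{k=1}^{a_n}\big(\hat\varphi_k(r,s)+\hat\varphi_k(s,r)\big).\tag{2}$$
In [7] the leading terms of (1) and (2) are printed with index $k$ in place of $0$. Our proofs apply unchanged with any fixed lag in that position.

We use the same assumption as [7].

**(A).** The sequence $\{X_n,\ n\ge1\}$ is strictly stationary and NA, and $X_1$ has a density bounded by $M_0$.

The main result of [7] is its Theorem 4.2, which gives a uniform almost sure rate $n^{-\gamma}$, $\gamma<1/2$, for $\hat\Gamma$ under (A) and a decay condition on the covariances. Its proof applies a Rosenthal inequality for NA variables to the summands of $\hat F_k$. The moment order, grid size, deviation level and truncation point are then balanced against each other, with separate Borel–Cantelli arguments for a fixed lag and for the sum over lags.

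Those summands, however, need not be NA. For independent $X_i$, $k\ge1$, $r=s$ and $q=F(r)\in(0,1)$, the summands with indices $i$ and $i+k$ have covariance $q^3-q^4>0$.

Our starting point is that, whatever the lag, the summands fall into just *two* NA families. This gives one exponential bound for all lags, after which the estimate for $\hat\Gamma$ is deterministic. Splitting a dependent sum in this way is a device of Hoeffding [6], developed by Janson [9]. The contribution here is to apply it so as to obtain a short and complete proof of the theorem.

Section 2 contains two inequalities. Section 3 treats $\hat F_k$ and $\hat\varphi_k$, Section 4 treats $\hat\Gamma$, and Section 5 discusses the decay condition.

## 2 Auxiliary results

We use two classical facts, neither of which involves negative association. The first is Hoeffding's lemma [6]: if $0\le Y\le1$, then
$$E e^{\lambda(Y-EY)}\le e^{\lambda^2/8}\qquad(\lambda\in\mathbb R).\tag{3}$$
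The second is Hoeffding's identity (Lehmann [11], Lemma 2): if $X$, $Y$ and $XY$ are integrable, then
$$\operatorname{Cov}(X,Y)=\iint_{\mathbb R^2}\big[\Pr(X\le x,\ Y\le y)-\Pr(X\le x)\Pr(Y\le y)\big]\,dx\,dy.\tag{4}$$

**Lemma 2.1.** *Let $\{X_n\}$ be strictly stationary and NA. For $0\le k<n$, $r,s\in[-\infty,\infty]$ and $\varepsilon>0$,*
$$\Pr\big(|\hat F_k(r,s)-F_k(r,s)|>\varepsilon\big)\le2e^{-(n-k)\varepsilon^2}.$$

**Proof.** Put $m=n-k$ and $W_i=\mathbf 1\{X_i\le r,\ X_{i+k}\le s\}-F_k(r,s)$. If $k\ge1$, split $\{1,\dots,m\}$ into classes $I_0,I_1$ according to the parity of $\lfloor i/k\rfloor$. Adding $k$ to $i$ changes this parity, so within each class the sets $\{i,i+k\}$ are pairwise disjoint. If $k=0$, any split has this property. Write $S_j=\sum_{i\in I_j}W_i$.

For real $\lambda$, the variables $e^{2\lambda W_i}$, $i\in I_j$, are positive functions of disjoint sets of the $X$'s, all monotone in the same direction. Their partial products are also monotone in that direction. Using the definition of NA to remove one factor at a time, and then (3), we get
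$$Ee^{2\lambda S_j}\le\prod_{i\in I_j}Ee^{2\lambda W_i}\le e^{\lambda^2|I_j|/2}.$$
By the Cauchy–Schwarz inequality, $Ee^{\lambda(S_0+S_1)}\le e^{\lambda^2m/4}$. Markov's inequality with $\lambda=\pm2\varepsilon$ now gives
$$\Pr\big(|S_0+S_1|>m\varepsilon\big)\le2e^{-2m\varepsilon^2+m\varepsilon^2}.\qquad\square$$

The next inequality is known, up to the value of the constant. In [7] it is quoted from Sadikova [14] and Newman [13]; see also Matuła and Ziemba [12] for such bounds under quadrant dependence. We include a direct proof for completeness, without claiming novelty.

**Lemma 2.2.** *Suppose (A) holds, $k\ge1$, and $\operatorname{Cov}(X_1,X_{k+1})$ exists. Then, for all $r,s\in\mathbb R$,*
$$|\varphi_k(r,s)|^3\le4M_0^2\,|\operatorname{Cov}(X_1,X_{k+1})|.$$

**Proof.** By NA, $\varphi_k\le0$ everywhere. For $x<x'$, the increment
$$\varphi_k(x',y)-\varphi_k(x,y)=\Pr(x<X_1\le x',\ X_{k+1}\le y)-\Pr(x<X_1\le x')F(y)$$
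is a difference of two numbers in $[0,M_0(x'-x)]$. Thus $\varphi_k$ is $M_0$-Lipschitz in its first argument, and likewise in its second.

Put $h=|\varphi_k(r,s)|$. Then $-\varphi_k(x,y)\ge h/2$ on the set $|x-r|+|y-s|\le h/(2M_0)$, which has area $h^2/(2M_0^2)$. By (4),
$$|\operatorname{Cov}(X_1,X_{k+1})|=\iint_{\mathbb R^2}(-\varphi_k)\ge\frac{h^3}{4M_0^2}.\qquad\square$$

## 3 Uniform strong convergence rates for $\hat F_k$

From now on $\|\cdot\|$ denotes the supremum norm over all real arguments. Define
$$D_n=\max_{0\le k\le n/2}\|\hat F_k-F_k\|.$$

**Theorem 3.1.** *Let $\{X_n\}$ be strictly stationary and NA, with $F$ continuous. Then*
$$D_n=O\big(\sqrt{\log n/n}\,\big)\quad\text{a.s.},\qquad\text{and}\qquad\max_{0\le k\le n/2}\|\hat\varphi_k-\varphi_k\|\le3D_n.$$

**Proof.** We use the Glivenko–Cantelli grid, as in [4] and [7]. Choose $-\infty=x_0<x_1<\dots<x_n=\infty$ with $F(x_i)=i/n$. On a cell $[x_{i-1},x_i]\times[x_{j-1},x_j]$, each of $\hat F_k$ and $F_k$ lies between its values at the lower left and upper right corners. For $F_k$ these two values differ by at most $2/n$. Hence
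$$\|\hat F_k-F_k\|\le\max_{0\le i,j\le n}|\hat F_k(x_i,x_j)-F_k(x_i,x_j)|+\frac2n.$$
There are at most $(n+1)^3$ triples $(i,j,k)$, and $n-k\ge n/2$. So Lemma 2.1 gives
$$\Pr\Big(D_n>3\sqrt{\log n/n}+\frac2n\Big)\le2(n+1)^3n^{-9/2}.$$
This is summable, and the Borel–Cantelli lemma proves the first assertion.

Since $\hat F_0(r,r)=\hat F(r)$ and $F_0(r,r)=F(r)$, we have $\|\hat F-F\|\le D_n$. Therefore $|\hat F(r)\hat F(s)-F(r)F(s)|\le2D_n$, which proves the second. $\square$

In particular, for fixed $k$, both $\hat F_k$ and $\hat\varphi_k$ have uniform error $O(n^{-\gamma})$ a.s. for every $\gamma<1/2$. These are Theorems 3.1 and 3.2 of [7].

## 4 Uniform strong convergence rates for $\hat\Gamma$

As in [7], the covariances are now understood to exist, and their decay is measured by
$$u(n)=\sum_{j=n+1}^{\infty}|\operatorname{Cov}(X_1,X_j)|^{1/3}.$$
We first bound the error for a general truncation point.

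**Theorem 4.1.** *Suppose (A) holds, $u(1)<\infty$, and $1\le a_n\le n/2$ for all large $n$. Then, almost surely, both*
$$\Big\|\sum_{k=1}^{a_n}\hat\varphi_k-\sum_{k=1}^{\infty}\varphi_k\Big\|\qquad\text{and}\qquad\|\hat\Gamma-\Gamma\|\tag{5}$$
*are $O\big(a_n\sqrt{\log n/n}+u(a_n)\big)$.*

**Proof.** Apply Theorem 3.1 to the terms with $k\le a_n$ and Lemma 2.2 to the rest. The first norm in (5) is then at most
$$3a_nD_n+(4M_0^2)^{1/3}u(a_n).$$
By (1) and (2), the second norm is at most twice the first, plus $3D_n$. Finally, $D_n=O(\sqrt{\log n/n})$ a.s. $\square$

The theorem of Jabbari and Azarnoosh concerns the decay condition
$$u(n)\le Cn^{-\theta}\qquad(n\ge1)\tag{6}$$
and a particular choice of $a_n$. For $p>2$ and $\delta>0$ put
$$\alpha=\frac{p-2-2\delta}{p^2+3p},\qquad\theta_p=\frac{(p+3)(p-2)}{2(p+2)},\qquad\text{so that}\qquad\alpha\theta_p=\frac{(p-2)(p-2-2\delta)}{2p(p+2)}.$$
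In [7], condition (6) is imposed "for all $n\ge1$, $\theta>0$", and the proof uses it with $\theta=\theta_p$. The following statement therefore contains Theorems 4.1 and 4.2 of that paper.

**Theorem 4.2.** *Suppose (A) holds. Let $0<\gamma<1/2$, choose $p>2$ and $\delta>0$ with $\alpha\theta_p>\gamma$, and take $a_n=\lfloor n^\alpha\rfloor$. Assume (6) for some $\theta\ge\gamma/\alpha$, for example $\theta=\theta_p$. Then*
$$\sup_{r,s\in\mathbb R}|\hat\Gamma(r,s)-\Gamma(r,s)|=O(n^{-\gamma})\quad\text{a.s.},$$
*and the same rate holds for the first norm in (5).*

**Proof.** We have $0<\alpha<1/(p+3)$ and $\theta_p<p/2$. Hence
$$\alpha+\gamma<\alpha(1+\theta_p)<\frac{p+2}{2(p+3)}<\frac12,$$
so $a_n\sqrt{\log n/n}=o(n^{-\gamma})$. Also $u(a_n)=O(n^{-\alpha\theta})=O(n^{-\gamma})$. Apply Theorem 4.1. $\square$

## 5 Concluding remarks

The proof needs one probability estimate and one application of the Borel–Cantelli lemma. Neither depends on $a_n$, $p$, $\delta$, $\gamma$ or $\theta$, so other rates follow by substitution in Theorem 4.1. For example, under (A), if (6) holds for a single $\theta>0$, then $a_n=\lfloor(n/\log n)^{1/(2\theta+2)}\rfloor$ gives the almost sure rate $(\log n/n)^{\theta/(2\theta+2)}$. If $u(n)$ decays geometrically, then $a_n=\lceil c\log n\rceil$ with $c$ large gives $(\log n)^{3/2}/\sqrt n$.

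Some link between $\theta$ and the other parameters in Theorem 4.2 is necessary, so the hypothesis of [7] cannot be read as "(6) holds for some $\theta>0$". To see this, fix $\theta>0$ and take a stationary standard Gaussian sequence with correlations
$$\rho_k=-\tfrac14k^{-3\theta-3}\qquad(k\ge1).$$
It exists because $2\sum_k|\rho_k|<1$. It satisfies (A) because negatively correlated jointly normal variables are NA [10], and it satisfies (6) by direct summation.

The Gaussian quadrant formula gives $\varphi_k(0,0)=(2\pi)^{-1}\arcsin\rho_k\le\rho_k/(2\pi)$. The terms of $\Gamma(0,0)$ with $k>a_n=\lfloor n^\alpha\rfloor$ therefore have a sum of absolute value at least $cn^{-\alpha(3\theta+2)}$, for some $c>0$. Take $\gamma=1/4$, $\delta=1$, and $p$ so large that $\alpha\theta_p>1/4$ and $\alpha(3\theta+2)<1/4$. The terms with $k\le a_n$ contribute an error $O(a_nD_n)=o(n^{-1/4})$ a.s. Hence $n^{1/4}|\hat\Gamma(0,0)-\Gamma(0,0)|\to\infty$ almost surely.
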